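\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\gp}{g_\oplus}
\newcommand{\hgp}{\hat{g}_\oplus}
\newcommand{\Lp}{\Lambda_\oplus}
\newcommand{\hLp}{\hat{\Lambda}_\oplus}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\title{An elementary proof of uniform consistency for\\ Fréchet single index regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a response lies in a metric space, the Fréchet single index model describes its conditional Fréchet mean through one projection of a vector predictor. The theory of Ghosal, Meiring and Petersen for this model rests on the consistency of local Fréchet regression uniformly over all projection directions, which they derived from multivariate Brownian bridge approximations. This paper gives a short, self-contained proof whose only probabilistic step is an exponential Markov inequality on a finite grid. One fixed function of small integral absorbs the errors made in discretizing the direction, the evaluation point and the candidate object. The argument removes the dimension-dependent restriction on the bandwidth and all conditions on Rosenblatt transformations, and it does not need a totally bounded response space.
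\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

Distributions, networks and covariance matrices now appear routinely as responses in regression problems. Such objects can be compared through a metric even when they cannot be added, and the Fréchet mean \cite{frechet} then takes the place of the expectation. Petersen and Müller \cite{PM} built a regression methodology on this idea, including a version of local linear smoothing known as local Fréchet regression. Its uniform convergence for a scalar predictor was studied in \cite{CM}.

With several predictors, the single index model \cite{ichimura} keeps the smoothing problem one-dimensional by letting the regression function depend on $x \in \R^p$ only through a projection $\theta_0'x$. The model was extended to object responses by Ghosal, Meiring and Petersen \cite{GMP} and, independently, by Bhattacharjee and Müller \cite{BM}. Since $\theta_0$ is estimated by comparing fits across directions, the local Fréchet estimator must be consistent in all directions at once. This is the main theorem of \cite{GMP}. It is proved there through five lemmas, built on strong approximations of empirical processes in dimensions $p$ and $p+1$.

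The purpose of this paper is to obtain the theorem from one elementary lemma. Section~\ref{sec:background} recalls the estimator and the assumptions of \cite{GMP}. Section~\ref{sec:main} states the result under weaker conditions, examines when the conditions can be met, and compares the argument with earlier ones. A brief discussion follows in Section~\ref{sec:disc}, and all proofs are in Section~\ref{sec:proofs}.

\section{Background on Fréchet Single Index Regression}
\label{sec:background}

Let $(\Omega,d)$ be a bounded metric space, and let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y) \in \R^p\times\Omega$. As in \cite{GMP}, $\Sigma=\operatorname{Var}(X)$ is positive definite. Write $\cX$ for the support of $X$ and $F_Y$ for the law of $Y$.

We follow the usual convention that $F_Y$ is a Borel measure concentrated on a separable subset of $\Omega$. This is automatic for separable $\Omega$, and in fact for every metric space unless real-valued measurable cardinals exist \cite{MS48}. Statements about suprema that may not be measurable refer to outer probability.

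\subsection{Model and Estimation}
\label{ss:model}

Let $\Theta_p$ consist of the unit vectors in $\R^p$ whose first non-zero coordinate is positive. For $\theta\in\Theta_p$ and $u\in\cU_\theta=\{\theta'x:x\in\cX\}$, set
\begin{equation}
\label{eq:target}
\Lp(\omega,u,\theta)=E\{d^2(Y,\omega)\mid\theta'X=u\},\qquad
\gp(u,\theta)=\argmin_{\omega\in\Omega}\Lp(\omega,u,\theta).
\end{equation}
The Fréchet single index model states that the conditional Fréchet mean of $Y$ given $X=x$ equals $\gp(\theta_0'x,\theta_0)$ for some $\theta_0$. The results below do not require the model to hold.

Given a kernel $K$ and a bandwidth $h=h_n$, let $K_h=h^{-1}K(\cdot/h)$ and $K^{(j)}(w)=w^jK(w)$. With $\hat\mu_j=n^{-1}\sum_{i}K_h(\theta'X_i-u)(\theta'X_i-u)^j$, the local Fréchet estimator $\hgp(u,\theta)$ is any minimizer over $\omega\in\Omega$ of
\begin{equation}
\label{eq:criterion}
\hLp(\omega,u,\theta)=\frac1n\sum_{i=1}^n
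\frac{K_h(\theta'X_i-u)\{\hat\mu_2-\hat\mu_1(\theta'X_i-u)\}}{\hat\mu_0\hat\mu_2-\hat\mu_1^2}\,d^2(Y_i,\omega).
\end{equation}

Denote by $f_\theta(\cdot\mid y)$ the conditional density of $\theta'X$ given $Y=y$, taken to be zero outside $\cU_\theta$. We use the versions of the marginal density and of $\Lp$ given by Bayes' formula,
\begin{equation}
\label{eq:bayes}
f_\theta(u)=\int_\Omega f_\theta(u\mid y)\dd F_Y(y),\qquad
f_\theta(u)\Lp(\omega,u,\theta)=\int_\Omega d^2(y,\omega)f_\theta(u\mid y)\dd F_Y(y).
\end{equation}
The proof of Corollary~\ref{cor:GMP} checks that these are the continuous versions used in \cite{GMP}.

\subsection{The Original Assumptions}
\label{ss:original}

The conditions imposed in \cite{GMP} are as follows.
\begin{itemize}
\item[(K)] $K$ is a symmetric, uniformly continuous probability density of bounded variation. Moreover, $\int w^4K(w)\dd w$, $\int w^6K^2(w)\dd w$ and the Lebesgue--Stieltjes integrals $\int|w\log|w||^{1/2}\dd K^{(j)}(w)$, $j=0,1,2$, are finite (that is, absolutely convergent).
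\item[(F)]
\begin{enumerate}[i)]
\item $\cX$ and $\Omega$ are bounded, and $X$ has a Lipschitz Rosenblatt transformation.
\item Each $\cU_\theta$ is a compact interval. Uniformly in $\theta$, the density $f_\theta$ is bounded away from zero on $\cU_\theta$ and has a bounded second derivative on its interior.
\item Uniformly in $\theta$ and $y$, the density $f_\theta(\cdot\mid y)$ has a bounded second derivative on the interior of $\cU_\theta$. For open $V\subset\Omega$, the map $u\mapsto P(Y\in V\mid\theta'X=u)$ is continuous there.
\item For each $\omega$, with $R=d^2(Y,\omega)$, the pair $(X,R)$ has a Lipschitz Rosenblatt transformation and a density satisfying $\sup_x\int r^2f_{X,R}(x,r)\dd r<\infty$.
\end{enumerate}
\item[(M)] The minimizers in \eqref{eq:target} exist and are unique. For each $\epsilon>0$ there is $\eta>0$ such that, for all $\theta\in\Theta_p$, $\omega\in\Omega$ and $u=\theta'x$ with $x\in\cX$,
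\[
d(\omega,\gp(u,\theta))>\epsilon\quad\Longrightarrow\quad
\Lp(\omega,u,\theta)-\Lp(\gp(u,\theta),u,\theta)>\eta.
\]
With probability tending to one, \eqref{eq:criterion} has a minimizer for every such $(\theta,u)$.
\end{itemize}
At the endpoints of $\cU_\theta$, where (F) does not single out a version, conditional quantities are understood as limits from the interior.

\section{Uniform Consistency}
\label{sec:main}

\subsection{Theoretical Properties}
\label{ss:theory}

Only a small part of (K) and (F) is needed. It also costs nothing to let $x$ range over an arbitrary set $\cX_0\subset\cX$; the setting of \cite{GMP} is $\cX_0=\cX$. We work with the following conditions.
\begin{itemize}
\item[(K$_0$)] $K$ is a symmetric probability density, and $K^{(0)},K^{(1)},K^{(2)}$ are integrable and of bounded variation on $\R$.
\item[(F$_0$)] $\cX$ and $\Omega$ are bounded, and each $\cU_\theta$ is an interval. There are constants $c,C>0$ such that, for all $\theta\in\Theta_p$, $y\in\Omega$, $v\in\cU_\theta$ and $u=\theta'x$ with $x\in\cX_0$,
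\[
f_\theta(v\mid y)\le C,\qquad |f_\theta(v\mid y)-f_\theta(u\mid y)|\le C|v-u|,\qquad f_\theta(u)\ge c.
\]
\end{itemize}
The three inequalities control, in order, the random fluctuation, the bias and the denominator of \eqref{eq:criterion}.

\begin{theorem}
\label{thm:main}
Assume (K$_0$), (F$_0$), and (M) with $\cX_0$ in place of $\cX$. If $h\to0$ and $\log(1/h)/(nh)\to0$, then, for any choice of minimizers,
\[
\sup_{\theta\in\Theta_p}\sup_{x\in\cX_0}d\big(\hgp(\theta'x,\theta),\gp(\theta'x,\theta)\big)=o_P(1).
\]
\end{theorem}

A few lines of calculus show that (K) and (F) imply (K$_0$) and (F$_0$), which gives the next result.

\begin{cor}
\label{cor:GMP}
Assume (K), (F) and (M). If $h\to0$ and $\log(1/h)/(nh)\to0$, then, for any choice of minimizers,
\[
\sup_{\theta\in\Theta_p}\sup_{x\in\cX}d\big(\hgp(\theta'x,\theta),\gp(\theta'x,\theta)\big)=o_P(1).
\]
This remains true without part iv) of (F) and without the Rosenblatt condition in part i).
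\end{cor}

Corollary~\ref{cor:GMP} contains Theorem~1 of \cite{GMP}, which reaches the same conclusion under the further requirement $(\log n)^3/\{h^2n^{(p+3)/(p+2)}\}\to0$. For $h=n^{-\alpha}$, the admissible range thus grows from $0<\alpha<(p+3)/(2p+4)$ to $0<\alpha<1$.

\subsection{Scope of the Assumptions}
\label{ss:scope}

There is a reason beyond economy for discarding part of (F).

\begin{prop}
\label{prop:conflict}
If $p\ge2$ and $\cX$ is bounded, then parts ii) and iv) of (F) cannot both hold.
\end{prop}

Taken literally, then, the full assumption (F) excludes every multivariate design. The proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:GMP} make no use of this conflict, and the conditions that they do use can be satisfied.

For an example, let $X$ be rotationally invariant with $\norm{X}\le1$, and let $q$ be the common density of its projections. Take $\Omega=[0,1]$ and, given $X$, let $Y$ be Bernoulli with mean $(1+\theta_0'X)/2$. Since $E(X\mid\theta'X=u)=u\theta$, we may take
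\[
f_\theta(u\mid y)=q(u)\{1+(2y-1)u\,\theta'\theta_0\},
\]
and the difference in (M) equals $\{\omega-\gp(u,\theta)\}^2$. If $X$ is uniform on the unit sphere of $\R^3$, or consists of two coordinates of such a vector, then $q=1/2$ on $[-1,1]$. Parts ii) and iii) of (F) then hold, as does (F$_0$) with $\cX_0=\cX$. If $X$ is uniform on the unit ball of $\R^p$, for any $p$, then $q(u)\propto(1-u^2)^{(p-1)/2}$, and (F$_0$) holds when $\cX_0$ is any smaller concentric ball. Restricting $x$ in this way is the trimming familiar from scalar single index models \cite{ichimura}.

\subsection{Comparison with Alternative Proofs}
\label{ss:comp}

The proof in \cite{GMP} adapts the Gaussian approximation method of \cite{MackSilverman,Silverman}. It applies the coupling of \cite{CR} once for the weights and once for the weighted responses, and in each case bounds the continuity modulus of a Gaussian process. The coupling error is the source of the second bandwidth condition. Uniformity in $\omega$ is then deduced from equicontinuity, a step that tacitly uses total boundedness of $\Omega$. From that proof we retain the representation \eqref{eq:bayes}, which is also used in \cite{PM}, and the final passage from criteria to minimizers.

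Convergence that is uniform in the direction is also obtained in \cite{BM} and, near the true direction, in Theorem~6 of \cite{CCHZ}, both by adapting \cite{CM}. These results provide rates, but they assume total boundedness, entropy and curvature conditions, and they need $nh^2\to\infty$. Another route is through classes of Vapnik--Chervonenkis type, as in \cite{EM} for real responses and \cite{IJ} for local Fréchet regression with manifold predictors. For bounded real responses, \cite{FRS} use empirical process results to treat an estimated projection when $nh/\log n\to\infty$. Such arguments import entropy bounds and maximal inequalities, and for object responses they must be supplemented by an argument for uniformity in $\omega$.

The ingredients of the present proof are classical. Combining a grid with an exponential inequality is standard in kernel smoothing \cite{hansen,ichimura}, and uniform consistency of density estimates with non-smooth kernels goes back at least to \cite{BR}. Dominating an approximation error by a function of small integral is the bracketing idea of \cite{blum,dehardt}. The finite approximation of a Lipschitz class outside a set of small probability is the device behind Ranga Rao's theorem \cite{rao}. What is added here is the observation that, on the scale of the bandwidth, one dominating function that does not depend on $n$ handles $\theta$, $u$ and $\omega$ together.

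\section{Discussion}
\label{sec:disc}

The dimension $p$ enters the proof only through the number of grid points, which is polynomial in $1/h$. Since deviation probabilities are exponentially small in $nh$, the bandwidth condition is the same as for a scalar predictor. No compactness of $\Omega$ is needed, because the functions $d^2(\cdot,\omega)$ only have to be approximated where $Y$ is likely to fall. Balls in infinite-dimensional Hilbert spaces are therefore covered. The argument gives no rate of convergence. A rate would call for quantitative versions of this approximation and of (M), such as the entropy and curvature conditions of \cite{CM}.

\section{Proofs}
\label{sec:proofs}

Section~\ref{ss:lemma} proves a uniform law of large numbers for kernel averages, and Section~\ref{ss:proofs} deduces the results of Section~\ref{sec:main}. Throughout, $B=\sup_{x\in\cX}\norm{x}$, and $\ell>0$ is the square root of the smallest eigenvalue of $\Sigma$. Since $\operatorname{Var}(\theta'X)\ge\ell^2$, each interval $\cU_\theta$ has length between $\ell$ and $2B$.

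\subsection{Lemma~\ref{lma:ulln} and its proof}
\label{ss:lemma}

For $t=(\theta,u)\in\cT=\Theta_p\times[-B,B]$, put $V_i(t)=(\theta'X_i-u)/h$. For bounded measurable $\phi:\R\times\Omega\to\R$ with $\norm{\phi}_1=\iint|\phi(w,y)|\dd w\dd F_Y(y)<\infty$, define
\[
S_t(\phi)=\frac1{nh}\sum_{i=1}^n\phi(V_i(t),Y_i),\qquad Z_t(\phi)=S_t(\phi)-ES_t(\phi).
\]
A change of variable and (F$_0$) give
\begin{equation}
\label{eq:mean}
ES_t(\phi)=\iint\phi(w,y)f_\theta(u+hw\mid y)\dd w\dd F_Y(y),\qquad ES_t(|\phi|)\le C\norm{\phi}_1.
\end{equation}
Let $\Psi$ be the class of $1$-Lipschitz functions $\psi:\Omega\to[0,1]$, and write $\kappa\psi$ for the function $(w,y)\mapsto\kappa(w)\psi(y)$.

\begin{lemma}
\label{lma:ulln}
Assume (F$_0$), $h\to0$ and $\log(1/h)/(nh)\to0$. If $\kappa:\R\to\R$ is integrable and of bounded variation, then
\[
\sup_{t\in\cT}\sup_{\psi\in\Psi}|Z_t(\kappa\psi)|=o_P(1).
\]
\end{lemma}

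\begin{proof}
Fix $\delta>0$. The set $\cT\subset\R^{p+1}$ is bounded, and $|V_i(t)-V_i(s)|\le(B+1)\norm{t-s}/h$. Hence there is a non-random grid $\cT_n\subset\cT$ of $O(h^{-p-1})$ points such that each $t\in\cT$ has a non-random neighbor $s\in\cT_n$ with $|V_i(t)-V_i(s)|\le\delta$ for all $i$.

We first show that, for each fixed $\phi$ as above,
\begin{equation}
\label{eq:grid}
\max_{s\in\cT_n}|Z_s(\phi)|=o_P(1).
\end{equation}
Let $|\phi|\le b$ and $\xi=\phi(V_1(s),Y_1)$. By \eqref{eq:mean}, $E\xi^2\le\gamma h$ with $\gamma=bC\norm{\phi}_1$. As $e^z\le1+z+z^2$ for $|z|\le1$, we have $Ee^{\lambda\xi}\le\exp(\lambda E\xi+\lambda^2\gamma h)$ whenever $|\lambda|\le1/b$. Given $\epsilon>0$, choose $0<\lambda\le1/b$ with $\lambda\gamma\le\epsilon/2$. Independence and Markov's inequality yield
\[
P(|Z_s(\phi)|>\epsilon)\le2e^{-\lambda\epsilon nh+\lambda^2\gamma nh}\le2e^{-\lambda\epsilon nh/2}.
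\]
The sum of these bounds over $\cT_n$ tends to zero because $\log(1/h)=o(nh)$. This proves \eqref{eq:grid}.

Next we bound the discretization error. Let $H(w)$ be the total variation of $\kappa$ on $(-\infty,w]$, and put $D(w)=H(w+\delta)-H(w-\delta)$. Then
\[
|\kappa(v)-\kappa(w)|\le D(w)\ \text{ for }|v-w|\le\delta,\qquad \int D(w)\dd w\le2\delta H(\infty).
\]
By separability, there is a finite set $\Omega_0\subset\Omega$ such that $A=\{y:d(y,\Omega_0)>\delta\}$ has $F_Y(A)\le\delta$. As the cube $[0,1]^{\Omega_0}$ is totally bounded, there is a finite class $\Psi_0\subset\Psi$ such that each $\psi\in\Psi$ is within $\delta$ of some $\psi_0\in\Psi_0$ on $\Omega_0$. The Lipschitz property gives $|\psi-\psi_0|\le3\delta+\mathbf{1}_A$ on all of $\Omega$. Thus, for $|v-w|\le\delta$,
\[
|\kappa(v)\psi(y)-\kappa(w)\psi_0(y)|\le\rho(w,y):=D(w)+|\kappa(w)|\{3\delta+\mathbf{1}_A(y)\}.
\]
The function $\rho$ is bounded and does not depend on $n$, $t$ or $\psi$. It satisfies $\norm{\rho}_1\le C_\kappa\delta$, where $C_\kappa=2H(\infty)+4\int|\kappa|$.

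Given $(t,\psi)$, choose $(s,\psi_0)$ as above. Then $|S_t(\kappa\psi)-S_s(\kappa\psi_0)|\le S_s(\rho)$, and so
\[
|Z_t(\kappa\psi)-Z_s(\kappa\psi_0)|\le S_s(\rho)+ES_s(\rho)=Z_s(\rho)+2ES_s(\rho).
\]
Together with \eqref{eq:mean}, this gives
\[
\sup_{t\in\cT,\,\psi\in\Psi}|Z_t(\kappa\psi)|\le
\max_{\psi_0\in\Psi_0}\max_{s\in\cT_n}|Z_s(\kappa\psi_0)|+\max_{s\in\cT_n}|Z_s(\rho)|+2CC_\kappa\delta.
\]
The first two terms are $o_P(1)$ by \eqref{eq:grid}, and $\delta$ was arbitrary.
\end{proof}

\subsection{Proofs of main results}
\label{ss:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Rescale $d$ so that $\operatorname{diam}(\Omega)\le1/2$. Then $\Psi$ contains the constant $1$ and every $\psi_\omega=d^2(\cdot,\omega)$. All remainders below are uniform in $\omega\in\Omega$ and in $t=(\theta,u)$ with $u=\theta'x$, $x\in\cX_0$.

Let $I=\{w:u+hw\in\cU_\theta\}$ and $m_j=\int_IK^{(j)}(w)\dd w$. Take $\phi=K^{(j)}\psi$ in \eqref{eq:mean}, where $\psi\in\Psi$ and $j\in\{0,1,2\}$. The integrand vanishes for $w\notin I$. For $w \in I$, replacing $f_\theta(u+hw\mid y)$ by $f_\theta(u\mid y)$ changes the integral by at most
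\[
C\int|K^{(j)}(w)|\min(1,h|w|)\dd w,
\]
which tends to zero by dominated convergence. Hence Lemma~\ref{lma:ulln} and \eqref{eq:bayes} give
\[
S_t(K^{(j)})=m_jf_\theta(u)+o_P(1),\qquad
S_t(K^{(j)}\psi_\omega)=m_jf_\theta(u)\Lp(\omega,u,\theta)+o_P(1),
\]
with uniformly bounded leading terms. Since $\hat\mu_j=h^jS_t(K^{(j)})$, the powers of $h$ in \eqref{eq:criterion} cancel. With $\Delta=m_0m_2-m_1^2$, we obtain
\begin{equation}
\label{eq:ratio}
\begin{split}
\hLp(\omega,u,\theta)
&=\frac{S_t(K^{(2)})S_t(K^{(0)}\psi_\omega)-S_t(K^{(1)})S_t(K^{(1)}\psi_\omega)}{S_t(K^{(2)})S_t(K^{(0)})-S_t(K^{(1)})^2}\\
&=\frac{\Delta f_\theta^2(u)\Lp(\omega,u,\theta)+o_P(1)}{\Delta f_\theta^2(u)+o_P(1)}.
\end{split}
\end{equation}

Choose $a>0$ with $\int_0^aK>0$. The interval $I$ contains $0$ and has length at least $\ell/h$, so it contains $[0,a]$ or $[-a,0]$ once $h\le\ell/(2a)$. By the symmetry of $K$,
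\[
2\Delta=\int_I\int_I(v-w)^2K(v)K(w)\dd v\dd w\ge\int_0^a\int_0^a(v-w)^2K(v)K(w)\dd v\dd w>0.
\]
As $f_\theta(u)\ge c$, the quantity $\Delta f_\theta^2(u)$ is bounded away from zero. Therefore \eqref{eq:ratio} shows that $r_n:=\sup_{\omega,t}|\hLp-\Lp|=o_P(1)$.

Finally, any minimizer of $\hLp(\cdot,u,\theta)$ satisfies
\[
\Lp(\hgp(u,\theta),u,\theta)-\Lp(\gp(u,\theta),u,\theta)\le2r_n.
\]
Given $\epsilon>0$, take $\eta$ from (M). On the event $2r_n\le\eta$, whose probability tends to one, it follows that $d(\hgp(u,\theta),\gp(u,\theta))\le\epsilon$ for all $(\theta,u)$ under consideration.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:GMP}]
We verify (K$_0$) and (F$_0$) with $\cX_0=\cX$. Each $K^{(j)}$ is integrable because $|w|^j\le1+w^4$. It has bounded variation on $[-3,3]$ because $K$ does, and elsewhere by (K), since $|w\log|w||\ge1$ for $|w|\ge3$.

Let $q=f_\theta(\cdot\mid y)$, and let $M$ be the uniform bound on $|q''|$ in part iii) of (F). Since $q\ge0$ and $\int q\le1$, each of the two outer thirds of $\cU_\theta$ has an interior point at which $q\le3/\ell$. By the mean value theorem, $|q'|\le9/\ell^2$ somewhere between these points. Hence, on the whole interior,
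\[
|q'|\le L:=9/\ell^2+2BM,\qquad q\le3/\ell+2BL.
\]
Extending $q$ continuously to the endpoints gives the first two inequalities in (F$_0$). The density $f_\theta$ in \eqref{eq:bayes} is then continuous on $\cU_\theta$, so part ii) of (F) gives the third.

It remains to match versions. For open $V$, the functions $P(Y\in V\mid\theta'X=u)$ and $\int_Vf_\theta(u\mid y)\dd F_Y(y)/f_\theta(u)$ agree for almost every $u\in\cU_\theta$. Both are continuous on the interior, so they agree throughout it. Open sets determine a Borel law, so $\Lp$ satisfies \eqref{eq:bayes} on the interior and, by taking limits, at the endpoints. Theorem~\ref{thm:main} now applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:conflict}]
Suppose that both parts hold. By part iv), $\Omega$ contains distinct points $\omega_1,\omega_2$, and there are constants $M_k$ such that
\[
E\{d^4(Y,\omega_k)\mathbf{1}(X\in G)\}\le M_k\operatorname{vol}(G),\qquad k=1,2,
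\]
for all Borel sets $G\subset\R^p$. Since $\max_kd(Y,\omega_k)\ge d(\omega_1,\omega_2)/2$, adding these inequalities shows that $X$ has a bounded density.

Choose $x^*\in\cX$ with $\norm{x^*}=B$, and let $\theta=\pm x^*/B\in\Theta_p$. The event $|\theta'X-\theta'x^*|\le\epsilon$ confines $X$ to a cap of height $\epsilon$ in the ball of radius $B$. Its probability is therefore $O(\epsilon^{(p+1)/2})=o(\epsilon)$ as $\epsilon\to0$. By part ii), the same probability is at least a positive constant times $\epsilon$ for $\epsilon\le\ell$, a contradiction.
\end{proof}

\end{document}
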